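# MoMo: The Sharp Price of Momentum for Polyak-Type Learning Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** MoMo combines momentum with a Polyak-type learning rate. For convex losses under interpolation, its known error bound after $K$ steps with momentum $\beta$ is $GD/((1-\beta)\sqrt K)$. Here $D$ is the initial distance to a solution and $G^2$ is a local bound on the second moment of the gradients. Under the same assumptions, we show that the worst-case expected number of steps until an iterate is $\varepsilon$-optimal is
$$\Theta\Big(\frac1{1-\beta}\Big(\frac{G^2D^2}{\varepsilon^2}+\log\frac1{1-\beta}\Big)\Big).$$
After a short burn-in, the best iterate and an explicit weighted average have error $\mathcal O(GD/\sqrt{(1-\beta)K})$, and no convex combination of the iterates does better. For the uniform average we reduce the factor $(1-\beta)^{-1}$ to $(1-\beta)^{-3/4}$. The upper bounds come from a new energy function, built on the product of the loss and the norm of the momentum.

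## 1 Introduction

Polyak-type step sizes reduce the cost of tuning a learning rate. In practice they are combined with a momentum parameter $\beta$ close to one, as in the MoMo method of Schaipp et al. (2024). The convergence theorem for MoMo charges heavily for this: its iteration count grows like $(1-\beta)^{-2}$, a factor of $10^4$ at $\beta=0.99$. Its authors note that their bound is best at $\beta=0$ and leave open whether momentum can be shown to help.

We prove that, under the assumptions of that theorem, the correct factor is $(1-\beta)^{-1}$.

### 1.1 The Setting

We minimize $f(x)=\mathbb E_{s\sim\mathcal D}[f(x,s)]$ over $\mathbb R^d$, using independent samples $s_1,s_2,\dots$ and gradients $g_k=\nabla f(x^k,s_k)$. Fix $\beta\in[0,1)$ and write
$$\omega:=1-\beta .$$
MoMo maintains an affine model of the loss. It starts from $a_1(x)=f(x^1,s_1)+\langle g_1,x-x^1\rangle$ and sets
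$$a_k(x)=\beta a_{k-1}(x)+\omega\big(f(x^k,s_k)+\langle g_k,x-x^k\rangle\big).\tag{1}$$
The slope of $a_k$ is the momentum vector $d_k=\beta d_{k-1}+\omega g_k$, with $d_1=g_1$. When the optimal value $f^*$ is the lower bound and the learning rate is not capped, the update is
$$x^{k+1}=x^k-\frac{(a_k(x^k)-f^*)_+}{\|d_k\|^2}\,d_k.\tag{2}$$
If $d_k=0$, no step is taken. We work throughout under the following hypotheses.

**Assumption 1.1.** Each $f(\cdot,s)$ is convex and continuously differentiable. There is a point $x^*$ with $f(x^*,s)=\inf_xf(x,s)=f^*$ for all $s$. With $D:=\|x^1-x^*\|$ and $B:=\{x:\|x-x^*\|\le D\}$, there is $G>0$ such that $\mathbb E\|\nabla f(x,s)\|^2\le G^2$ for all $x\in B$.

In this setting, Schaipp et al. (2024, Section 5) prove
$$\min_{k\le K}\mathbb E[f(x^k)-f^*]\le\frac{GD}{(1-\beta)\sqrt K}.\tag{3}$$

The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. These constants never depend on $\beta$, the dimension or the problem.

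### 1.2 Background and Contributions

**Polyak steps along averaged gradients.** Polyak steps along combinations of past subgradients go back to Camerini et al. (1975) and Brännlund (1995). Stochastic Polyak steps without momentum were studied by Berrada et al. (2020) and Loizou et al. (2021). The method closest to MoMo is ALR-SMAG (Wang et al., 2023). With unit scaling and no cap, it differs from (2) only in its initialization. To our knowledge, (3) is the best available bound for (2) under Assumption 1.1.

*Contributions.* We improve (3) without changing the iterates or adding hypotheses. The table gives the factor multiplying $GD/\sqrt K$, up to absolute constants and after the burn-in.

| Criterion | From (3) | Theorem 4.1 | Lower bound |
|---|---|---|---|
| $\mathbb E\min_k f(x^k)-f^*$ | $(1-\beta)^{-1}$ | $(1-\beta)^{-1/2}$ | $(1-\beta)^{-1/2}$ |
| $\min_k\mathbb E f(x^k)-f^*$ | $(1-\beta)^{-1}$ | $(1-\beta)^{-3/4}$ | $(1-\beta)^{-1/2}$ |

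The sharp rate in the first row is also attained by a weighted average that can be computed during the run.

**Other forms of momentum.** Oikonomou and Loizou (2025) and Zhang et al. (2026) analyze Polyak steps in the heavy-ball recursion for smooth losses. With adaptive step sizes, that recursion differs from (2). Gower et al. (2025) obtain the rate $GD/\sqrt K$ for the last iterate of another method, IAM, which is based on iterate averaging. They too point out that the known bounds for MoMo worsen with momentum.

*Contributions.* Theorem 5.1 shows that part of this loss belongs to the method itself. In the worst case, MoMo needs of order $(1-\beta)^{-1}$ times as many steps as IAM, or as MoMo with $\beta=0$. So under Assumption 1.1, momentum cannot improve the order of its worst-case complexity.

**Energy functions.** Heavy-ball methods are commonly analyzed by adding a kinetic term to the loss (Zavriev and Kostyuk, 1993). The proof of (3) tracks only the distance to $x^*$.

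*Contributions.* Our energy is a product of loss and momentum norm, with a correction for sampling. The correction is in the spirit of perturbed Lyapunov functions (Kushner and Yin, 2003), and its form was suggested by overshoot bounds in renewal theory (Lorden, 1970). We normalize the energy by a discounted running maximum, a device that AdaMax uses to scale its steps (Kingma and Ba, 2015).

## 2 MoMo as a Projection Method

We use the notation
$$\delta_k:=f(x^k,s_k)-f^*,\quad F_k:=f(x^k)-f^*,\quad \ell_k:=\|x^{k+1}-x^k\|,\quad m_k:=d_k/\omega .$$
For $k\ge2$, put $v_k:=\beta m_{k-1}$ and $N_k:=\|v_k\|$, so that $m_k=v_k+g_k$. Let $\mathbb E_k$ be the expectation given $s_1,\dots,s_{k-1}$, and let $c_k:=\mathbb E_k\ell_k^2$.

### 2.1 Distance to the Solution

The first lemma is contained in the analysis of Schaipp et al. (2024); see also Wang et al. (2023, Lemmas 4.2 and 4.3). We include a short proof in Appendix B.1.

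**Lemma 2.1.** For all $k\ge1$, we have $\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\ell_k^2$. For $k\ge2$, we have $\delta_k=\ell_k\|m_k\|$ and, if $m_k\neq0$,
$$x^{k+1}=x^k-\delta_k\,m_k/\|m_k\|^2.$$

In particular, the iterates stay in $B$. Telescoping and the Cauchy–Schwarz inequality give
$$\sum_{k\ge1}\mathbb Ec_k\le D^2,\qquad F_k\le\sqrt{c_k}\,(N_k+G)\quad(k\ge2).\tag{4}$$
The factor $1/\omega$ in (3) comes from the triangle inequality $\mathbb E\|m_k\|^2\le G^2/\omega^2$. This estimate is tight only when many consecutive gradients are aligned. Aligned gradients, however, make the loss fall.

### 2.2 The Full-Batch Case

Without sampling, this trade-off takes a simple form (proof in Appendix B.2).

**Lemma 2.2.** If $f(\cdot,s)=f$ for all $s$, then for $k\ge2$,
$$F_{k+1}^2\|m_{k+1}\|^2\le\beta F_k^2\|m_k\|^2+G^2F_{k+1}^2 .$$

Up to an initial term, $\|m_k\|^2$ is therefore at most $G^2/\omega$ on a loss-weighted average, rather than $G^2/\omega^2$.

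## 3 An Energy Function for Stochastic Steps

The proof of Lemma 2.2 uses $\delta_k=F_k$. With sampling, $\delta_k$ may be usually zero and occasionally far larger than $F_k$. No smoothness constant is available to control the linearization error of these long steps. We compensate for this error by correcting the energy.

The iterates do not change if the losses are shifted or rescaled. In this section we therefore take $f^*=0$ and $G=1$. Let $\bar g(x):=\mathbb E\nabla f(x,s)$ and
$$F(z):=\sup_{x\in B}\{f(x)+\langle\bar g(x),z-x\rangle\}.$$
The function $F$ is convex and $1$-Lipschitz on $\mathbb R^d$. For $x\in B$, we have $F(x)=f(x)$ and $\bar g(x)\in\partial F(x)$.

For $t\ge0$, write $\tilde t:=\min\{t,1/8\}$. Given $x\in B$ with $F(x)>0$ and $v\ne0$, define
$$u:=\frac{F(x)\,v}{\|v\|},\qquad p=p(s):=\frac{f(x,s)}{F(x)\|v\|},\qquad\theta:=\frac2{\|v\|^{-1}+\omega/4}.$$
Thus $-pu$ is the step that the sample $s$ would produce if the momentum stayed equal to $v$. The correction and the energy are
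$$\Gamma(x,v):=\frac\theta{F(x)}\,\mathbb E_s\Big[p\big(F(x+\tilde pu)-F(x-\tilde pu)\big)\Big],\qquad V(x,v):=F(x)\|v\|\,e^{\Gamma(x,v)}.$$
Set $V(x,v):=0$ if $F(x)\|v\|=0$, and let $V_k:=V(x^k,v_k)$. Since $\mathbb E_sp=1/\|v\|$, we have $|\Gamma|\le2\theta\,\mathbb E_s[p\tilde p]\le1/2$. Hence
$$e^{-1/2}F_kN_k\le V_k\le e^{1/2}F_kN_k.\tag{5}$$

The correction measures how steeply $F$ descends in the direction of travel, at the scale of one step. When the iterate passes through a region of curvature, this slope drops, and the drop pays for the linearization error. The next lemma makes this precise (proof in Appendix B.3).

**Lemma 3.1.** Let $\beta\ge1/2$ and $k\ge2$, and define the event
$$A_k:=\{\delta_k\le F_kN_k/8,\ \|g_k\|\le N_k/8\}.$$
Whenever $F_k>0$ and $N_k\ge2$,
$$\mathbb E_k\Big[\Big(1+\frac{\|g_k\|}{N_k}\Big)\mathbf 1_{A_k^c}\Big]\le C\frac{c_k}{F_k^2},\qquad \mathbb E_k\big[V_{k+1}^2\mathbf 1_{A_k}\big]\le\Big(\beta+C\frac{c_k}{F_k^2}\Big)V_k^2 .$$

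## 4 Convergence Analysis

The product of loss and momentum norm tends to contract, so we favor iterates at which the momentum is large compared with its recent past. Let $r_0:=G$ and
$$r_k:=\max\{\|d_k\|,\ e^{-\omega/4}r_{k-1},\ \omega G\},\qquad w_k:=\frac\omega4+\log\frac{r_k}{r_{k-1}}\ \ge0 .$$
The total weight telescopes, so on every trajectory
$$W_K:=\sum_{k=1}^Kw_k\ge\frac{\omega K}4-\log\frac1\omega .\tag{6}$$
When $W_K>0$, define $\hat x^K:=W_K^{-1}\sum_{k\le K}w_kx^k$. Finally, let $T_\varepsilon:=\inf\{k:f(x^k)-f^*\le\varepsilon\}$. Our main result is proved in Appendix C.

**Theorem 4.1.** Let Assumption 1.1 hold, let $\beta\in[0,1)$, and let $(x^k)$ be the iterates (2). Then
$$\mathbb E\sum_{k=1}^\infty w_k\big(f(x^k)-f^*\big)^2\le CG^2D^2.\tag{7}$$
Moreover, the following bounds hold.

(i) If $K\ge1$ and $K\ge\frac8{1-\beta}\log\frac1{1-\beta}$, then
$$\max\Big\{\mathbb E\big[f(\hat x^K)-f^*\big],\ \mathbb E\big[\min_{k\le K}f(x^k)-f^*\big]\Big\}\le\frac{CGD}{\sqrt{(1-\beta)K}}.$$

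(ii) For every $\varepsilon>0$,
$$\mathbb ET_\varepsilon\le1+\frac C{1-\beta}\Big(\frac{G^2D^2}{\varepsilon^2}+\log\frac1{1-\beta}\Big).$$

(iii) For every $K\ge1$,
$$\min_{k\le K}\mathbb E[f(x^k)-f^*]\le\frac1K\sum_{k=1}^K\mathbb E[f(x^k)-f^*]\le\frac{CGD}{(1-\beta)^{3/4}\sqrt K}.$$

The burn-in in (i) is mild, since (3) beats the trivial bound $GD$ only when $K>(1-\beta)^{-2}$. We have not tracked $C$, so the improvement concerns the order in $1-\beta$.

**Remark 4.2 (Cost).** The average $\hat x^K$ can be updated online with one vector and two scalars, and it needs no extra oracle calls. Its weights use $G$, for which any valid bound may be taken. The iterates, the best-iterate bound, (ii) and (iii) require no knowledge of $G$ or $D$.

**Remark 4.3 (Bias correction).** Starting (1) from $a_0\equiv f^*$ gives the uncapped, bias-corrected variant of MoMo. It coincides with ALR-SMAG for $c=1$ and $\eta_{\max}=\infty$. Here $m_1=g_1$, and the proof applies unchanged with $r_0:=\omega G$. Then $W_K\ge\omega K/4$, so the burn-in in (i) and the logarithm in (ii) disappear.

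## 5 A Matching Lower Bound

For the default initialization, both terms in (ii) are necessary (proof in Appendix D).

**Theorem 5.1.** Let $\beta\in[0,1)$ and $G,D>0$. Let $n\ge100$ and $K\ge1$ be integers with
$$K\le\frac1{1-\beta}\Big(\frac n{100}+\frac14\log\frac1{1-\beta}\Big).$$
There is a problem on $\mathbb R^{n+1}$ satisfying Assumption 1.1 such that, with probability at least $1/2$,
$$f(x)-f^*\ge\frac{GD}{6\sqrt n}\qquad\text{for all }x\in\operatorname{conv}\{x^1,\dots,x^K\}.$$

For $K\ge1/\omega$, take $n=\lceil100\omega K\rceil$. Then every convex combination of the iterates, however it is chosen, has expected error at least $GD/(121\sqrt{\omega K})$. So (i) is sharp.

For $\varepsilon\le GD/70$, take $n=\lfloor(GD/(7\varepsilon))^2\rfloor$ and the largest admissible $K$. Then $T_\varepsilon\ge K+1$ with probability at least $1/2$. Together with (ii), this determines the complexity of MoMo.

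**Corollary 5.2.** For all $\beta\in[0,1)$ and $0<\varepsilon\le GD/70$, the supremum of $\mathbb ET_\varepsilon$ over problems satisfying Assumption 1.1 lies between two positive absolute multiples of
$$\frac1{1-\beta}\Big(\frac{G^2D^2}{\varepsilon^2}+\log\frac1{1-\beta}\Big).$$

## 6 Conclusion

On convex problems with interpolation, momentum multiplies the worst-case iteration count of uncapped MoMo by $(1-\beta)^{-1}$, up to constants. The default initialization adds a burn-in of order $(1-\beta)^{-1}\log\frac1{1-\beta}$.

One exponent remains open. For $\min_k\mathbb E[f(x^k)-f^*]$, where the index cannot depend on the samples, we have shown only that the exponent of $(1-\beta)^{-1}$ lies between $1/2$ and $3/4$. We have also not treated finite learning-rate caps or the Adam preconditioner.

## References

- Berrada, L., Zisserman, A., and Kumar, M. P. Training neural networks for and by interpolation. ICML, 2020.
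- Brännlund, U. A generalized subgradient method with relaxation step. *Mathematical Programming*, 1995.
- Camerini, P. M., Fratta, L., and Maffioli, F. On improving relaxation methods by modified gradient techniques. *Mathematical Programming Study*, 1975.
- Gower, R. M., Garrigos, G., Loizou, N., Oikonomou, D., Mishchenko, K., and Schaipp, F. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. arXiv:2504.01898, 2025.
- Kingma, D. P. and Ba, J. Adam: A method for stochastic optimization. ICLR, 2015.
- Kushner, H. J. and Yin, G. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
- Loizou, N., Vaswani, S., Laradji, I., and Lacoste-Julien, S. Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence. AISTATS, 2021.
- Lorden, G. On excess over the boundary. *Annals of Mathematical Statistics*, 1970.
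- Oikonomou, D. and Loizou, N. Stochastic Polyak step-sizes and momentum: Convergence guarantees and practical performance. ICLR, 2025.
- Schaipp, F., Ohana, R., Eickenberg, M., Defazio, A., and Gower, R. M. MoMo: Momentum models for adaptive learning rates. ICML, 2024. arXiv:2305.07583.
- Wang, X., Johansson, M., and Zhang, T. Generalized Polyak step size for first order optimization with momentum. ICML, 2023.
- Zavriev, S. K. and Kostyuk, F. V. Heavy-ball method in nonconvex optimization problems. *Computational Mathematics and Modeling*, 1993.
- Zhang, J., Shi, Q., and Gu, Y. Stochastic heavy ball with Polyak step size and Armijo line search: A general convergence analysis. arXiv:2609.36668, 2026.

## A Auxiliary Lemma

**Lemma A.1.** Let $b:\mathbb R\to[0,\infty)$ be convex and Lipschitz with $b(0)=0$. For $t,t'\ge0$, define
$$\Lambda(t,t'):=\big[b(t'+t)-b(t')\big]-\big[b(-t'+t)-b(-t')\big].$$
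If $p,p'$ are independent, identically distributed, nonnegative and integrable, then
$$\mathbb E[p]\;\mathbb E[b(\tilde p)]\le2\,\mathbb E[p'\Lambda(\tilde p,\tilde p')].$$

*Proof.* Convexity gives $\Lambda\ge0$. Suppose $p\le p'$ and $p'>0$, and put $t=\tilde p$ and $t'=\tilde p'$, so that $t\le t'$.

The second bracket in $\Lambda(t,t')$ is nonpositive, because $b$ is nonincreasing on $(-\infty,0]$. By convexity, the first bracket is at least $t\,b(t')/t'$, and $b(t)\le t\,b(t')/t'$. Also $pt'\le p't$, because $\tilde p/p$ is nonincreasing in $p$. Therefore
$$p'b(t)+p\,b(t')\le(p't+pt')\frac{b(t')}{t'}\le2p'\Lambda(t,t').$$
The outer inequality is trivial if $p=p'=0$. By symmetry of $(p,p')$,
$$\mathbb E[p'b(\tilde p)]\le\mathbb E\big[(p'b(\tilde p)+p\,b(\tilde p'))\mathbf 1_{p\le p'}\big]\le2\,\mathbb E[p'\Lambda(\tilde p,\tilde p')].\qquad\square$$

## B Missing Proofs

### B.1 Proof of Lemma 2.1

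Convexity and interpolation give $a_k(x^*)\le f^*$ for all $k$. Suppose that $a_k(x^k)\ge f^*$, which is true for $k=1$.

If $d_k\ne0$, then $x^{k+1}$ is the projection of $x^k$ onto the half-space $\{a_k\le f^*\}$, which contains $x^*$. If $d_k=0$, then $a_k$ is constant, and so $a_k\equiv f^*$. In both cases the distance inequality holds, $a_k(x^k)-f^*=\ell_k\|d_k\|$, and
$$a_k(x^{k+1})=f^*.\tag{8}$$
Now (1) gives $a_{k+1}(x^{k+1})-f^*=\omega\delta_{k+1}\ge0$. This completes the induction. Substituting this identity and $d_k=\omega m_k$ into (2) gives the remaining claims. $\square$

### B.2 Proof of Lemma 2.2

If $F_k=0$, then $F_{k+1}=0$ and there is nothing to prove. Otherwise let $t=F_{k+1}/F_k$. Convexity gives $\langle g_{k+1},x^k-x^{k+1}\rangle\le F_k-F_{k+1}$, that is, $\langle g_{k+1},m_k\rangle\le(1-t)\|m_k\|^2$. Hence
$$\|m_{k+1}\|^2\le\big(\beta^2+2\beta(1-t)\big)\|m_k\|^2+G^2\le\beta(3-2t)\|m_k\|^2+G^2 .$$
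Multiply by $F_{k+1}^2=t^2F_k^2$ and use $t^2(3-2t)\le1$ for $t\ge0$. $\square$

### B.3 Proof of Lemma 3.1

All expectations in this proof are conditional on $s_1,\dots,s_{k-1}$. Write $x=x^k$, $v=v_k$, $N=N_k$ and $A=A_k$. Let $u,\theta,p(\cdot)$ be associated with $(x,v)$. Put $p=p(s_k)$ and $p'=p(s')$, where $s'$ is an independent sample, and define
$$\nu:=\frac1N,\quad y:=\frac{\|g_k\|}N,\quad z:=\frac{\ell_k}{F_k},\quad Q:=\mathbb E[p\tilde p],\quad\mathcal E:=\mathbb Ez^2=\frac{c_k}{F_k^2}.$$
Then $A=\{p\le1/8,\ y\le1/8\}$, and
$$\mathbb Ep=\nu\le\tfrac12,\quad\mathbb Ey^2\le\nu^2,\quad\mathbb E\tilde p^2\le Q\le\nu/8,\quad\theta\nu\le2,\quad\theta\omega\le8.\tag{9}$$

**Step 1: second-order terms.** Lemma 2.1 gives $p\le z(1+y)$. By Cauchy–Schwarz, $\nu\le2\sqrt{\mathcal E}$. Separating the cases $y\le1$ and $y>1$ gives $p\tilde p\le4z^2+zy/4$. Hence
$$Q+\mathbb Ey^2\lesssim\mathcal E.\tag{10}$$
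On $A^c$, the number $t=\max\{p,y\}$ exceeds $1/8$, so
$$1+p+y\le10t=80\,t\tilde t\le80(p\tilde p+y^2).$$
Therefore
$$\mathbb E[(1+p+y)\mathbf 1_{A^c}]\lesssim\mathcal E,\tag{11}$$
which contains the first claim.

**Step 2: loss and momentum.** On $A$ we have $\frac78\le\|m_k\|/N\le\frac98$ and $z\le\frac87p\le\frac17$. In particular, $|F_{k+1}/F_k-1|\le z\le1/7$. We use the identity
$$\Big\|\frac m{\|m\|^2}-\frac v{\|v\|^2}\Big\|=\frac{\|m-v\|}{\|m\|\|v\|}$$
with $m=m_k$. Since $pu=\delta_kv/N^2$, it gives
$$\|x^{k+1}-(x-pu)\|=yzF_k\le2pyF_k\quad\text{on }A.\tag{12}$$

Let $\psi(t):=F(x-tu)/F_k$ and $\eta:=\langle\bar g(x),v\rangle/N$. The function $\psi$ is convex and $1$-Lipschitz, with $\psi(0)=1$ and $-\eta\in\partial\psi(0)$. Thus
$$b(t):=\psi(t)-1+\eta t$$
satisfies the hypotheses of Lemma A.1, and $b(t)\le2|t|$. By (12) and $\log t\le t-1$, on $A$ we have
$$\log\frac{F_{k+1}}{F_k}\le-\eta p+b(p)+2py,\qquad\log\frac{\|m_k\|}N\le\frac{\langle g_k,v\rangle}{N^2}+\frac{y^2}2 .\tag{13}$$
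On $A$, both logarithms also have absolute value $\lesssim p+y$.

**Step 3: the correction.** Write $\Gamma_k=\Gamma(x^k,v_k)$ and define
$$J(t):=\mathbb E_{s'}\big[p'\big(\psi(t-\tilde p')-\psi(t+\tilde p')\big)\big].$$
Then $\Gamma_k=\theta J(0)$, $|J|\le2Q$, and $J$ is $2\nu$-Lipschitz. We claim that, on $A$,
$$|\Gamma_{k+1}-\theta J(p)|\lesssim\Delta:=p^2+y^2+Q+\theta Q(p+y).\tag{14}$$

Fix an outcome in $A$ and put $\kappa:=p+y+\omega$. Let $u^+,\theta^+$ and $p^+=p^+(s')$ be associated with $(x^{k+1},v_{k+1})$. Consider the ratios
$$\frac{F_{k+1}}{F_k},\qquad\frac{N_{k+1}}N=\frac{\beta\|m_k\|}N,\qquad\frac{\theta^+}\theta,\qquad\rho:=\frac{F_kN}{F_{k+1}N_{k+1}} .$$
The third lies between $1$ and the second. Since $\beta\ge1/2$, all four are bounded above and below by positive absolute constants, and all equal $1+\mathcal O(\kappa)$. Also $\|u^+\|\le2F_k$ and $\|u^+-u\|\le(z+2y)F_k\lesssim\kappa F_k$.

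We can write $p^+=\rho(p'+\xi)$, where
$$\xi:=\frac{f(x^{k+1},s')-f(x,s')}{F_kN}.$$
By convexity, the numerator is at most $\ell_k\max\{\|\nabla f(x,s')\|,\|\nabla f(x^{k+1},s')\|\}$ in absolute value. Both points lie in $B$, so
$$\mathbb E_{s'}\xi^2\le2z^2\nu^2\le4p^2\nu^2 .$$

For $t\ge0$, let $\phi(t;x',u'):=t\big(F(x'+\tilde tu')-F(x'-\tilde tu')\big)/F_k$. Then
$$\Gamma_{k+1}=\theta^+\frac{F_k}{F_{k+1}}\,\mathbb E_{s'}\phi(p^+;x^{k+1},u^+),\qquad J(p)=\mathbb E_{s'}\phi(p';x-pu,u).$$
Since $F$ is $1$-Lipschitz, $\phi(\cdot\,;x^{k+1},u^+)$ is locally Lipschitz with $|\partial_t\phi|\le8\tilde t$ almost everywhere. This gives the first two estimates below, and (12) gives the third:
$$\begin{aligned}
|\phi(p^+;x^{k+1},u^+)-\phi(\rho p';x^{k+1},u^+)|&\lesssim(\tilde p'+|\xi|)\,|\xi|,\\
|\phi(\rho p';x^{k+1},u^+)-\phi(p';x^{k+1},u^+)|&\lesssim\kappa\,p'\tilde p',\\
|\phi(p';x^{k+1},u^+)-\phi(p';x-pu,u)|&\lesssim p'py+\kappa\,p'\tilde p'.
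\end{aligned}$$
Averaging over $s'$ and using Cauchy–Schwarz, we get
$$\big|\mathbb E_{s'}\phi(p^+;x^{k+1},u^+)-J(p)\big|\lesssim\nu\big(p\sqrt Q+p^2+py\big)+\kappa Q .$$
The prefactor in $\Gamma_{k+1}$ is $\theta(1+\mathcal O(\kappa))$, and $|J|\le2Q$. Thus
$$|\Gamma_{k+1}-\theta J(p)|\lesssim\theta\nu\big(p\sqrt Q+p^2+py\big)+\theta\kappa Q.$$
The bounds $\theta\nu\le2$ and $\theta\omega\le8$ now prove (14). Moreover, (9) and (10) give
$$\mathbb E[\Delta\mathbf 1_A]\le2Q+\mathbb Ey^2+2\theta\nu Q\lesssim\mathcal E.\tag{15}$$

**Step 4: cancellation.** On $A$, set
$$X:=\log\frac{V_{k+1}}{\beta V_k}=\log\frac{F_{k+1}}{F_k}+\log\frac{\|m_k\|}N+\Gamma_{k+1}-\Gamma_k .$$
Steps 2 and 3, with $\theta|J(p)-J(0)|\le4p$, give $|X|\lesssim p+y+Q$. So $X$ is bounded by an absolute constant, and $X^2\lesssim\Delta$. By (13) and (14), we also have $X\le Y+C\Delta$ on $A$, where
$$Y:=-\eta p+\frac{\langle g_k,v\rangle}{N^2}+b(\tilde p)+\theta\big(J(\tilde p)-J(0)\big).$$
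The variable $Y$ is defined for every outcome, and $|Y|\le7p+y$.

The first two terms of $Y$ have expectations $-\eta\nu$ and $\eta\nu$, which cancel. Since $\psi-b$ is affine, $J(0)-J(t)=\mathbb E_{s'}[p'\Lambda(t,\tilde p')]$. Lemma A.1 therefore gives
$$\mathbb EY\le\Big(1-\frac{\theta\nu}2\Big)\mathbb Eb(\tilde p)\le\frac{\omega/4}{\nu+\omega/4}\cdot2\nu\le\frac\omega2 .$$
On $A$ we have $e^{2X}\le1+2X+CX^2$. With (11) and (15), this yields
$$\mathbb E[e^{2X}\mathbf 1_A]\le1+2\mathbb EY+2\mathbb E[|Y|\mathbf 1_{A^c}]+C\,\mathbb E[\Delta\mathbf 1_A]\le1+\omega+C\mathcal E .$$
Multiply by $\beta^2V_k^2$ and use $\beta(1+\omega)\le1$. $\square$

## C Proofs for Convergence Analysis

We prove Theorem 4.1. The weights are invariant under rescaling, so we again take $f^*=0$ and $G=1$. Then $F_k\le D$ for all $k$. Put $q:=e^{-\omega/4}\ge\beta$ and $R_k:=r_k/\omega$, so that
$$R_k=\max\{\|m_k\|,qR_{k-1},1\}=qe^{w_k}R_{k-1}.$$
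Since $R_1\le R_0(1+\|g_1\|)$, we have $w_1\le\frac14+\|g_1\|$ and $\mathbb E[w_1F_1^2]\lesssim D^2$. For $k\ge2$, we have $N_k\le\beta R_{k-1}$ and $R_k\le R_{k-1}+\|g_k\|$. Hence
$$w_k\le\frac14+\frac{\|g_k\|}{R_{k-1}}.\tag{16}$$

**Step 1: the case $\beta<1/2$.** Here $q>3/4$. Let $k\ge2$ and $S:=(1+\|g_k\|)/R_{k-1}$. If $w_k>0$, then $\|m_k\|>qR_{k-1}$ or $1>qR_{k-1}$, and either inequality forces $S>1/4$. So (16) gives $w_k\le8S^2$ and $\mathbb E_kw_k\le32/R_{k-1}^2$.

By (4), $F_k^2\le4c_kR_{k-1}^2$. Thus $\mathbb E_k[w_kF_k^2]\le128c_k$, and (7) follows. Also $\mathbb EN_k^2\le\beta^2/\omega^2\le1$, so (4) gives $\mathbb EF_k\le2\sqrt{\mathbb Ec_k}$. Summing and applying Cauchy–Schwarz proves (iii).

**Step 2: proof of (7) for $\beta\ge1/2$.** For $k\ge2$, let $Z_k:=V_k/R_{k-1}$. By (5), $Z_k\le e^{1/2}F_k$. We claim that
$$\mathbb E_k\Big[Z_{k+1}^2+\tfrac18w_kF_k^2\Big]\le e^{-\omega/2}Z_k^2+Cc_k.\tag{17}$$
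From $F_{k+1}\le F_k+\ell_k$ and (16), we always have
$$Z_{k+1}^2+\tfrac18w_kF_k^2\lesssim\ell_k^2+F_k^2\Big(1+\frac{\|g_k\|}{R_{k-1}}\Big).\tag{18}$$
If $F_k=0$ or $N_k<2$, then $F_k^2\le9c_k$ by (4). Since $R_{k-1}\ge1$, (18) then implies (17).

Now suppose that $F_k>0$ and $N_k\ge2$. By (18), $R_{k-1}\ge N_k$ and the first part of Lemma 3.1, the event $A_k^c$ contributes at most $Cc_k$ to the left side of (17).

On $A_k$, we have $\|m_k\|\ge\frac78N_k>1$ and $F_{k+1}\ge\frac67F_k$. If in addition $w_k>0$, then $R_k=\|m_k\|$, and (5) gives
$$Z_{k+1}\ge e^{-1/2}\beta F_{k+1}\ge F_k/4.$$
So, on all of $A_k$,
$$Z_{k+1}^2+\tfrac18w_kF_k^2\le(1+2w_k)Z_{k+1}^2\le e^{2w_k}Z_{k+1}^2=\frac{V_{k+1}^2}{q^2R_{k-1}^2}.$$
By the second part of Lemma 3.1 and $\beta\le e^{-\omega}$, the event $A_k$ contributes at most
$$e^{\omega/2}\big(\beta+Cc_k/F_k^2\big)Z_k^2\le e^{-\omega/2}Z_k^2+Cc_k .$$
This proves (17). Summing it over $k$, with $Z_2\lesssim D$ and (4), gives
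$$\mathbb E\sum_{k\ge2}\big(w_kF_k^2+\omega Z_k^2\big)\lesssim D^2.\tag{19}$$
In particular, (7) holds.

**Step 3: proof of (iii) for $\beta\ge1/2$.** For $k\ge2$, we have $R_k\le qR_{k-1}+\|g_k\|+1$. Since $\mathbb ER_1\le2/\omega$ and $1-q\ge\omega/8$, induction gives $\mathbb ER_k\le16/\omega$.

If $N_k\le1$, then (4) gives $F_k\le2\sqrt{c_k}$. Otherwise (4) and (5) give $F_k^2\le2\sqrt{c_k}F_kN_k\lesssim\sqrt{c_k}Z_kR_{k-1}$. In both cases,
$$F_k\lesssim c_k^{1/2}+c_k^{1/4}Z_k^{1/2}R_{k-1}^{1/2}.$$
Apply Cauchy–Schwarz to the first term and Hölder's inequality with exponents $(4,4,2)$ to the second. By (4) and (19),
$$\sum_{k=2}^K\mathbb EF_k\lesssim D\sqrt K+(D^2)^{1/4}\Big(\frac{D^2}\omega\Big)^{1/4}\Big(\frac K\omega\Big)^{1/2}\lesssim\frac{D\sqrt K}{\omega^{3/4}} .$$
Adding $F_1\le D$ proves (iii).

**Step 4: proof of (i) and (ii) for all $\beta$.** Let $\Sigma:=\sum_{k\ge1}w_kF_k^2$. Under the condition in (i), (6) gives $W_K\ge\omega K/8$. Both $f(\hat x^K)$ and $\min_{k\le K}F_k$ are then at most
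$$\frac1{W_K}\sum_{k\le K}w_kF_k\le\sqrt{\frac\Sigma{W_K}}\le\sqrt{\frac{8\Sigma}{\omega K}} .$$
Jensen's inequality and (7) give (i).

For every $K<T_\varepsilon$, we have $\varepsilon^2W_K\le\Sigma$. By (6),
$$T_\varepsilon\le1+\frac4\omega\Big(\frac\Sigma{\varepsilon^2}+\log\frac1\omega\Big).$$
Taking expectations gives (ii). $\square$

## D Proof of the Lower Bound

We prove Theorem 5.1. Let $s\sim\mathcal N(0,I_n)$.

**Step 1: a homogeneous problem.** Run MoMo on
$$\varphi(y,s):=|\langle s,y\rangle|+\|y\|,\qquad y\in\mathbb R^n,$$
with $f^*=0$ and $\|y^1\|=D/\sqrt2$. The proof of Lemma 2.1 uses only the subgradient inequality, so it applies here.

By homogeneity, every linearization of $\varphi(\cdot,s)$ vanishes at $0$. Hence $a_k(y)=\langle d_k,y\rangle$, and (8) gives
$$m_k\perp y^{k+1},\qquad\|y^{k+1}\|^2=\|y^k\|^2-\ell_k^2 .$$
Let $e_k:=y^k/\|y^k\|$. The gradient decomposes as $g_k=\lambda_ke_k+\zeta_k$, where $\lambda_k:=1+|\langle s_k,e_k\rangle|$. Given the past, $\zeta_k$ is a standard Gaussian vector in $e_k^\perp$, independent of $\lambda_k$. Also $\mathbb E_k\lambda_k^2\le4$ and $\delta_k=\lambda_k\|y^k\|$.

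Put $U_1:=\|\zeta_1\|^2/\omega^2\le\|m_1\|^2$, and put $U_k:=\|\beta m_{k-1}+\zeta_k\|^2$ for $k\ge2$. Since $m_{k-1}\perp e_k$, we have $\|m_k\|^2=\lambda_k^2+U_k$ for $k\ge2$. Therefore
$$\ell_1^2=\|y^1\|^2\frac{\lambda_1^2}{\lambda_1^2+\|\zeta_1\|^2},\qquad\ell_k^2=\|y^k\|^2\frac{\lambda_k^2}{\lambda_k^2+U_k}\quad(k\ge2).$$
By induction, almost surely $y^k\ne0$, $\langle s_k,y^k\rangle\neq0$ and $d_k\ne0$ for all $k$.

**Step 2: the momentum stays large.** Define $\sigma_1^2:=\omega^{-2}$ and $\sigma_k^2:=\beta^2\sigma_{k-1}^2+1$. We claim that $U_k$ stochastically dominates $\sigma_k^2\chi^2_{n-1}$.

This is clear for $k=1$. For $k\ge2$, given the past, $U_k$ is noncentral chi-square with $n-1$ degrees of freedom and noncentrality $\beta^2\|m_{k-1}\|^2\ge\beta^2U_{k-1}$. This law increases stochastically with its noncentrality. By induction, $U_k$ dominates $\|\beta\sigma_{k-1}\zeta+\zeta'\|^2$, where $\zeta,\zeta'$ are independent standard Gaussian vectors in $\mathbb R^{n-1}$. This proves the claim.

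Since $\mathbb E[1/\chi_{n-1}^2]=1/(n-3)$, we obtain
$$\mathbb E\sum_{k=1}^K\ell_k^2\le\frac{4\|y^1\|^2}{n-3}\Big(1+\sum_{k=2}^K\sigma_k^{-2}\Big).$$
The recursion gives $\sigma_k^2\ge\max\{\beta^{2(k-1)}\omega^{-2},(2\omega)^{-1}\}$. Split the sum at $K_0:=\log(1/\omega)/(4\omega)$.

- Indices $2\le k\le K_0$ exist only if $\beta\ge1/2$. In that case $\beta\ge e^{-2\omega}$, so $\beta^{2(k-1)}\ge\omega$. Summing a geometric series, these indices contribute at most $\omega/(1-\beta^2)\le1$.
- There are at most $n/(100\omega)+1$ other indices, and each contributes at most $2\omega$.

For $n\ge100$, it follows that
$$\mathbb E\sum_{k=1}^K\ell_k^2\le\frac{4(4+n/50)}{n-3}\|y^1\|^2\le\frac14\|y^1\|^2.$$
By Markov's inequality, the event
$$\Omega:=\{\|y^k\|>\|y^1\|/2\text{ for all }k\le K\}$$
has probability at least $2/3$.

**Step 3: a coordinate that never moves.** For $x=(y,t)\in\mathbb R^{n+1}$, let
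$$f_0(x,s):=\frac G{2\sqrt n}\max\Big\{\varphi(y,s),\frac{|t|}2\Big\},\qquad x^1:=(y^1,D/\sqrt2),\qquad x^*:=0 .$$
Each $f_0(\cdot,s)$ is convex, nonnegative and zero at $x^*$. It is $L_s$-Lipschitz with $L_s:=G(\|s\|+1)/(2\sqrt n)$, and $\mathbb EL_s^2\le G^2$.

On $\Omega$, induction shows that the first branch of the maximum is strictly active at each of the first $K$ iterates. These iterates are therefore $x^k=(y^k,D/\sqrt2)$.

**Step 4: smoothing.** Let $f_\mu(\cdot,s)$ be the Moreau envelope of $f_0(\cdot,s)$ with parameter $\mu>0$. It is convex, continuously differentiable and nonnegative, and
$$f_0-\mu L_s^2/2\le f_\mu\le f_0.$$
Its gradient at $x$ is a subgradient of $f_0(\cdot,s)$ at a point within distance $\mu L_s$ of $x$. Hence $f_\mu$ satisfies Assumption 1.1 with $f^*=0$.

Almost surely on $\Omega$, for all $k\le K$, the function $f_0(\cdot,s_k)$ is continuously differentiable near $x^k$ and $d_k\ne0$. By induction on $k$, the first $K$ iterates for $f_\mu$ converge to those for $f_0$ as $\mu\to0$.

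So for small enough $\mu$, with probability at least $1/2$, all these iterates have last coordinate at least $0.99D/\sqrt2$. Every point $x$ in their convex hull then satisfies
$$\mathbb E_sf_\mu(x,s)\ge\frac{0.99\,GD}{4\sqrt{2n}}-\frac{\mu G^2}2\ge\frac{GD}{6\sqrt n},$$
where the last inequality again holds for small $\mu$. $\square$
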